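# A glass phase in the time reversal of the asymmetric Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully asymmetric Sherrington–Kirkpatrick model is the standard example of a disordered system whose spin-glass phase is removed by breaking detailed balance. We prove that its time reversal has a glass phase. We treat the exact steady state of $N$ synchronously updated spins, with no external field and a mean coupling too weak to order them. At sufficiently low temperature, the successors of a typical state form one narrow cloud, while its predecessors are shattered into exponentially many distant clusters. The configurational entropy of the clusters equals the entropy rate, up to a correction exponentially small in the inverse temperature. Redrawing a bounded number of spins of the present moves the law of the past by a macroscopic transport distance. Normalized polynomials of degree $o(N)$ cannot locate a typical predecessor, even when designed with full knowledge of the couplings. At sufficiently high temperature, the reversed step is unshattered and depends continuously on the present. The two regimes are therefore distinct phases, although the entropy production is analytic throughout.

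## Introduction

A stationary Markov chain observed backward in time is again a Markov chain. In equilibrium the two chains coincide. Out of equilibrium, the mean relative entropy between their transition probabilities is the entropy production [1]. This number measures how much the reversed process differs from the forward one, but it does not say what kind of process the reversal is. Prediction and retrodiction can differ in ways that entropy rates do not record [2].

The asymmetric Sherrington–Kirkpatrick (SK) model is a natural place to study this question in a large system. Dynamical mean-field theory predicts that it has no spin-glass phase [3], and that theory has been justified on finite time intervals for related networks [4, 5]. Aguilera, Igarashi and Shimazaki [6] computed the entropy rate and entropy production of the model by a path integral. They found the strongest irreversibility at low temperature in the disordered phase, where the dynamics is nearly deterministic. In their phase diagram, no transition separates this regime from high temperature.

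Here we show that, for synchronous updates, this regime is a separate phase in which the reversed dynamics is glassy. The mechanism is an entropy balance. Stationarity forces a backward step to have the same entropy as a forward step. The forward dynamics also amplifies small differences [7], so states near the true predecessor can supply almost none of that entropy. It must come from exponentially many distant predecessors.

The closest earlier results concern the binary perceptron. Its typical solutions were predicted to be isolated [8, 9], and this has been proved for the symmetric perceptron [10, 11]. Our local estimate uses the same comparison between entropy and violated constraints. The passage from gaps to the failure of stable algorithms follows the overlap-gap method [12] and its versions for sampling [13, 14]. We also use a positivity argument of Huang and Sellke [15]. At zero temperature, the merging of trajectories of the asymmetric model was studied heuristically in [16, 17].

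Two features set the present problem apart. First, the prior on predecessors is the nonequilibrium steady state, which has no known closed form and depends on the same couplings as the likelihood. Second, our instability concerns the present state at fixed couplings, so it applies to procedures that depend on the couplings in any way.

We first define the reversed chain and state two properties of the steady state. We then give the theorems on shattering, instability and high temperature. The proofs are in the Supplementary Notes.

## Results

### The model and its time reversal

Let the couplings $J_{ij}$, $1\le i,j\le N$, be independent Gaussians with mean $J_0/N$ and variance $1/N$. The coupling width $\Delta J$ of [6] is absorbed into the inverse temperature $\beta\in(0,\infty)$. We assume throughout that

$$|J_0|\le\sqrt{\pi/2},$$

so that the mean-field equations have no ordered solution at any temperature. On $\{-1,1\}^N$ the transition probability is

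$$P(x,y)=\prod_i\frac{1+y_i\,m_i(x)}2,\qquad m(x)=\tanh(\beta Jx).$$

Scalar functions act on vectors coordinatewise. Let $\pi$ be the stationary law for the given $J$ and $N$. The reversed chain has transition probability

$$R(y,x)=\frac{\pi(x)P(x,y)}{\pi(y)}.$$

A *stationary pair* $(x,y)$ is obtained by drawing $J$, then $x\sim\pi$, then $y\sim P(x,\cdot)$. Given $J$ and $y$, the state $x$ has law $R(y,\cdot)$.

We write $\langle a,b\rangle=N^{-1}\sum_ia_ib_i$ and $|a|^2=\langle a,a\rangle$ for vectors. The fraction of sites at which two states differ is $d(x,x')=|x-x'|^2/4$. The transport distance $W$ between two laws is the least expected value of $d$ over their couplings. Limits are taken as $N\to\infty$ at fixed $\beta$ and $J_0$, and "whp" means with probability tending to one.

The forward step is regular at every temperature. The law $P(x,\cdot)$ is a product measure, and whp

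$$W\big(P(x,\cdot),P(x',\cdot)\big)\le4\beta\sqrt{d(x,x')}\quad\text{for all }x,x'.\tag{1}$$

### The steady state

With $z$ a standard Gaussian, put

$$\kappa=\mathbb E\tanh^2\beta z,\qquad h=\mathbb E\big[\log(2\cosh\beta z)-\beta z\tanh\beta z\big].$$

The number $h$ is the entropy rate per spin found in [6]. It is asymptotic to a positive constant times $1/\beta$ as $\beta\to\infty$.

Because $\pi$ depends on $J$, mean-field limits from a fixed initial state do not describe it. We need the following two facts, which hold for every $\beta$ (Supplementary Notes 1 and 2).

**Proposition 1.** Let $s_0,\dots,s_M$ be a stationary trajectory, with $M$ fixed. The empirical law over sites of $((Js_t)_i,s_{t,i})_{t\le M}$ converges in probability, in quadratic Wasserstein distance, to the law of $(z_t,\sigma_t)_{t\le M}$. Here the $z_t$ are independent standard Gaussians. Given them, the signs $\sigma_t$ are independent, with mean $\tanh\beta z_{t-1}$ for $t\ge1$ and mean zero for $t=0$.

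**Proposition 2.** For a stationary pair, $-N^{-1}\log R(y,x)\to h$ in probability.

The entropy production per spin is $\beta\,\mathbb E[\langle y,Jx\rangle-\langle x,Jy\rangle]$. By Proposition 1 it converges to $\beta^2(1-\kappa)$, as in [6]. Both this limit and $h$ are analytic in $\beta>0$.

### Shattering of the past

**Theorem 1.** There are absolute constants $c,\delta_0,\beta_1>0$ with the following property. Let $\beta\ge\beta_1$ and $r=e^{-c\beta}$. There are sets $\mathcal T(y)$ of *typical predecessors*, depending on $J$, such that a stationary pair satisfies $x\in\mathcal T(y)$ whp. For large $N$:

1. Each $\mathcal T(y)$ is a union of clusters of diameter less than $r$, at mutual distances greater than $\delta_0$.
2. Every cluster $\mathcal C$ of $\mathcal T(y)$ satisfies $\big|N^{-1}\log R(y,\mathcal C)+h\big|\le\sqrt r$.
3. For $x\in\mathcal T(y)$ and $r\le\delta\le\delta_0$,
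$$R\big(y,\{x':d(x,x')=\delta\}\big)\le e^{-cN\min(\beta\delta,\sqrt\delta)}\,R(y,x).\tag{2}$$

Thus, for a typical present state, almost all the probability of the past is carried by $\exp\{N(h+O(e^{-c\beta/2}))\}$ clusters. The entropy that thermal noise supplies in a forward step reappears, in a backward step, as a choice among them.

Two independent forward steps from a typical state differ at a fraction $(1-\kappa)/2=O(1/\beta)$ of the sites. Two independent backward steps differ at a fraction greater than $\delta_0$, however large $\beta$ is. By (2), any single-flip Monte Carlo chain that preserves $R(y,\cdot)$ and starts from a typical predecessor stays within distance $\delta_0$ of it for an exponentially long time.

### Instability of the reversed dynamics

A *retrodiction procedure* is a probability kernel $A(y,\cdot)$ with values in $\mathbb R^N$. It may depend arbitrarily on $J$. Put $\rho=\sqrt{\delta_0}/2$. For a stationary pair, an output $a\sim A(y,\cdot)$ *succeeds* if $x\in\mathcal T(y)$ and $|a-\hat x|\le\rho$ for some $\hat x\in\mathcal T(y)$. The first condition holds whp. The second accepts any typical predecessor, whether or not it is the true one.

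Let $y'$ be obtained from $y$ by selecting each site independently with probability $n/N$ and redrawing its spin from its law given $x$.

**Theorem 2.** Let $\beta\ge\beta_1$, let $N$ be large, and let $1\le n\le rN$. For every retrodiction procedure and every choice of couplings of $a\sim A(y,\cdot)$ with $a'\sim A(y',\cdot)$,

$$\mathbb P\big(a\text{ and }a'\text{ succeed},\ |a-a'|\le\rho\big)\le3e^{-rn}.\tag{3}$$

**Corollary.** Let $\beta\ge\beta_1$.

1. For fixed $n$,
$$\liminf_{N\to\infty}\mathbb E\,W\big(R(y,\cdot),R(y',\cdot)\big)\ge\frac{\delta_0}{16}\,(1-3e^{-rn}).\tag{4}$$
2. Suppose that the coordinates of $a$ are polynomials in $y$ of degree $o(N)$, and that $\mathbb E|a|^2=O(1)$. Their coefficients may depend on $J$ and on independent randomness. Then the success probability tends to zero.
3. The same conclusion holds for networks with a bounded number of layers of $O(N)$ spins each. Here a layer $u$ produces independent spins with means $\tanh(Bu+b)$. The matrices $B$ have bounded operator norms, and $B$ and $b$ may depend on the layer and on $J$.

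Part 3 includes any synchronous kinetic Ising system with $O(N)$ hidden spins and couplings of bounded norm, run for a bounded time.

### High temperature

**Theorem 3.** There are absolute constants $\beta_0,C>0$ such that, for $\beta\le\beta_0$, whp the following holds for all $y,y'$. Every function that is 1-Lipschitz for $d$ has variance at most $C/N$ under $R(y,\cdot)$, and

$$W\big(R(y,\cdot),R(y',\cdot)\big)\le C\sqrt{d(y,y')}.$$

The variance bound excludes shattering, since the distance to a union of clusters of total mass near $1/2$ would have variance of order one. The second bound is the backward counterpart of (1). The left side of (4), in the limit of large $n$, is therefore an order parameter. It vanishes for $\beta\le\beta_0$ and is at least $\delta_0/16$ for $\beta\ge\beta_1$.

## Discussion

The disordered region of the synchronous asymmetric SK model contains at least two phases. The magnetization, the autocorrelations, the entropy rate and the entropy production show no singularity between them. They differ in the geometry of the reversed step. In the low-temperature phase a single layer of independent spins produces the future, while no stable procedure can produce a typical past.

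Several questions remain open. We have not shown that the two phases meet at a single temperature, and the constants in our proofs give no useful estimate of where they meet. The Corollary concerns stable procedures and typical predecessors, and is not a lower bound against all polynomial-time algorithms. Finally, asynchronous updates carry additional entropy in the update times, so the entropy balance used here does not settle that case.

---

# Supplementary Information

Write $J=G/\sqrt N+J_0\mathbf 1\mathbf 1^{\mathsf T}/N$, where $G$ has independent standard Gaussian entries. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We work on the event $\|G\|\le2.5\sqrt N$, which holds whp and gives $\|J\|\le4$. The binary entropy function is $h_2$.

We use Gaussian isoperimetry in the following form. The Euclidean distance from a standard Gaussian vector to a set of probability at least $1/2$ exceeds $u$ with probability at most $e^{-u^2/2}$.

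## Supplementary Note 1: Mean-field law of the steady state

Constants in this note may depend on $\beta$ and $J_0$. For $q\in[0,1]$ and $a\in[-1,1]^N$, define

$$\varphi_q(u)=\mathbb E\tanh\beta\big(u+\sqrt{1-q}\,z\big),\qquad\Phi(a)=\varphi_{|a|^2}(Ja).$$

This is the mean-field map of [18]. It is Lipschitz, and it equals $m$ on spin configurations. Since $|Ja|\le4$, there is $\gamma>0$ such that

$$\frac1N\sum_i\mathbb E\,\mathrm{sech}^2\beta\big((Ja)_i+\sqrt{1-|a|^2}\,z\big)\ge\gamma.\tag{S1}$$

In particular, $|\Phi(a)|^2\le1-\gamma$.

Let $f(q)=\mathbb E[\tanh\beta z\,\tanh\beta z']$ for standard Gaussians of correlation $q$. The Hermite expansion gives $|f(q)|\le\kappa|q|$, and $\kappa<1$. For $q\ge0$ we also have $f(q)=\mathbb E\varphi_q(\sqrt q\,z)^2$.

### Initial states that depend on the couplings

A *run with budget $B$* is a sequence of a fixed number of vectors $a_k\in[-1,1]^N$. Each is a function of a seed, the products of $G$ with earlier vectors, and fresh standard Gaussian noise vectors $\xi_l$. The seed belongs to a deterministic set of size at most $e^{BN}$, and may be chosen depending on $G$. Spins are drawn by thresholding noise coordinates.

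**Lemma 1.** There is $C_B$, independent of the length of the run, such that whp one can write $J=J'+F$ and $\xi_l=\xi_l'+\zeta_l$ with

$$\|F\|_F^2+\sum_l|\zeta_l|^2\le C_B.$$

Moreover, the empirical law over sites of $((J'a_k)_k,(\xi'_l)_l)$ is within $o(1)$ of $\mathcal N(0,Q)\otimes\mathcal N(0,I)$ in quadratic Wasserstein distance, where $Q_{kk'}=\langle a_k,a_{k'}\rangle$.

*Proof.* Fix the seed. Gram–Schmidt gives Euclidean orthonormal vectors $e_j$ with $a_k/\sqrt N=\sum_jL_{kj}e_j$ and $LL^{\mathsf T}=Q$. At a degenerate step, choose any new orthonormal vector. Each $e_j$ is determined before $Z_j=Ge_j$ is revealed. Hence the array $(Z_j,\xi_l)$ has independent standard Gaussian entries, as in [19].

With probability at least $1/2$, the rows of such an array have empirical law within $o(1)$ of the standard Gaussian. By isoperimetry and a union bound over seeds, whp the actual array is within distance $\sqrt{2(B+1)N}$ of an array $(Z'_j,\xi'_l)$ with this property. Take $J'=\big(G+\sum_j(Z_j'-Z_j)e_j^{\mathsf T}\big)/\sqrt N$. ∎

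For a finite family of vectors $w=(w^j)$, define the seminorm

$$\omega(w)=\sup_{|v|\le1}\big(\operatorname{avg}_j\langle w^j,v\rangle^2\big)^{1/2}.$$

It does not increase when all the $w^j$ are restricted to one set of sites. Its square is the operator norm of $\operatorname{avg}_jw^j(w^j)^{\mathsf T}/N$, so

$$\omega(w)^4\le\operatorname{avg}_{j,k}\langle w^j,w^k\rangle^2,\qquad\operatorname{avg}_j|Fw^j|^2\le\|F\|_F^2\,\omega(w)^2.\tag{S2}$$

Call a family $(a^j)$ *$\varepsilon$-centred* at $b\in[-1,1]^N$ if $\omega\big((a^j-b)_j\big)\le\varepsilon$ and the numbers $|a^j|^2$ have mean absolute deviation at most $\varepsilon$. Its *relative spread* is

$$\theta=\frac{\operatorname{avg}_j|a^j-b|^2}{1-|b|^2}.$$

**Lemma 2.** For every $B$ and $\varepsilon>0$ there is $\varepsilon'>0$ such that, for any run with budget $B$, whp the following holds. If a family $(a^j)$ of its vectors is $\varepsilon'$-centred at $b$, then $(\Phi(a^j))$ is $\varepsilon$-centred at $\Phi(b)$. If also $|b|^2\le1-\gamma$, the new relative spread is at most $(1-\gamma)\theta+\varepsilon$.

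*Proof.* Call a quantity small if it vanishes as $N\to\infty$ and then $\varepsilon'\to0$, uniformly in the size of the family. We may replace $b$ by the mean of the family, which moves it by at most $\varepsilon'$. Put $w^j=a^j-b$, $D=\operatorname{avg}|w^j|^2$ and $q=|b|^2+D$. On average over the indices, the quantities $|a^j|^2-q$, $|w^j|^2-D$ and $\langle w^j,w^k\rangle$ are small in absolute value.

By Lemma 1 and (S2), $Ja^j=Jb+J'w^j$ up to a small mean-square error. The vectors $J'w^j$ have an asymptotically Gaussian empirical law with covariance $\langle w^j,w^k\rangle$. So, for a bounded Lipschitz function $\psi$, the vectors $\psi(J'w^j)-\mathbb E\psi(\sqrt Dz)$ have small pairwise inner products on average. By (S2), their seminorm $\omega$ is small.

Now let $\chi$ be a bounded Lipschitz function. Discard the sites where $|(Jb)_i|>\Lambda$, which form a fraction at most $16/\Lambda^2$. Split the other sites into finitely many groups on which $(Jb)_i$ is nearly constant, and apply the previous statement to each group. This shows that

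$$\omega\Big(\big(\chi(Ja^j)-\mathbb E_z\chi(Jb+\sqrt Dz)\big)_j\Big)\quad\text{is small.}$$

Since $\mathbb E\varphi_q(u+\sqrt Dz)=\varphi_{|b|^2}(u)$, the choice $\chi=\varphi_q$ gives the first centring condition. The choice $\chi=\varphi_q^2$, tested against $v=\mathbf 1$, gives the second. It also shows that, up to a small error,

$$\operatorname{avg}_j|\Phi(a^j)-\Phi(b)|^2=\frac1N\sum_i\operatorname{Var}\varphi_q\big((Jb)_i+\sqrt Dz\big).$$

By the Hermite expansion, each variance is at most $\theta$ times the variance of $\tanh\beta((Jb)_i+\sqrt{1-|b|^2}\,z)$. By (S1), the latter variances average to at most $1-|\Phi(b)|^2-\gamma\le(1-\gamma)(1-|\Phi(b)|^2)$. ∎

### Decay of the mean-field map

**Lemma 3.** For every $\alpha>0$ there is $M_\alpha$ such that, for each fixed $T$, whp every configuration $x$ has $|\Phi^t(x)|^2\ge\alpha$ for at most $M_\alpha$ of the times $t\le T$.

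*Proof.* For $\ell\ge1$ and $0<\vartheta\le1/2$, set

$$\Xi_\ell=\sum_x\mathbf 1\{|\Phi^\ell(x)|^2\ge\alpha/2\}\prod_i\frac{1+(1-\vartheta)x_i\Phi^\ell(x)_i}2.$$

We show that $\Xi_\ell$ is exponentially small in mean, and that a persistent orbit would contradict this.

**(i) First moment.** We claim that there are $K_\alpha,c_\alpha>0$ such that, for fixed $\ell\ge K_\alpha$ and $\vartheta$, we have $\mathbb E\Xi_\ell\le e^{-c_\alpha N}$ for large $N$.

Fix $x$ and put $a_t=\Phi^t(x)$. As in Lemma 1,

$$a_{t+1}=\varphi_{q_t}\Big(J_0\mu_t\mathbf 1+\sum_jL_{tj}Z_j\Big),\qquad\mu_t=\langle\mathbf 1,a_t\rangle,\quad q_t=\sum_jL_{tj}^2=|a_t|^2.$$

The law of $Z$ does not depend on $x$, so we may use the same $Z$ for every term of $\mathbb E\Xi_\ell$. The norms $|Z_j|$ are bounded by a constant outside an event of probability $4^{-N}$. That event contributes at most $2^{-N}$.

Round the coefficients $\mu_t,L_{tj}$ toward zero to a grid of mesh $\epsilon$, and let $\hat a_{t+1}$ be given by the same formula with the rounded coefficients. Each vector changes by $O(\epsilon)$, and the product in $\Xi_\ell$ changes by a factor $e^{O(\epsilon N)}$. For a fixed grid point, $\hat a_\ell$ depends only on $Z$, so these products sum over $x$ to exactly one.

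The number of grid points does not depend on $N$. It therefore suffices to bound, for one grid point, the probability of the following event: $|\hat a_\ell|^2\ge\alpha/3$, and $(\langle\mathbf 1,\hat a_t\rangle,|\hat a_t|^2)$ is within $O(\epsilon)$ of $(\hat\mu_t,\hat q_t)$ for $1\le t<\ell$.

The coordinates of $\hat a_{t+1}$ are independent and identically distributed. Their mean is $\mathbb E\tanh\beta(J_0\hat\mu_t+z)$. Since $\mathbb E\,\mathrm{sech}^2\beta(u+z)$ is largest at $u=0$, this mean has absolute value at most $\lambda|\hat\mu_t|$, where

$$\lambda=|J_0|\,\mathbb E[z\tanh\beta z]<1.$$

Their second moment is at most $\kappa\hat q_t+3\beta|\hat\mu_t|$. These two bounds form a contracting recursion. So, for $\ell\ge K_\alpha$ and small $\epsilon$, the event requires one of $2\ell$ empirical averages to deviate from its mean by some $\eta_\alpha>0$ that does not depend on $\ell$ or $\vartheta$. Hoeffding's inequality proves the claim once $\epsilon$ is small enough.

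**(ii) A persistent orbit nearly returns.** Choose $\varepsilon$ much smaller than $\alpha$, with $9\varepsilon^{1/4}<\min(c_\alpha,1)$. Choose $K\ge K_\alpha$ with $(1-\gamma)^K\le\varepsilon/2$. Suppose that, with probability bounded below along a subsequence, some orbit $a_t=\Phi^t(x)$ has more than $M_\alpha$ of the stated times. This orbit is a run with budget $\log2$.

By Ramsey's theorem, if $M_\alpha$ is large we can select any prescribed number of these times $t>K$ so that the vectors $a_{t-K}$ have nearly equal norms and nearly equal pairwise inner products. They are then centred at their mean to any prescribed accuracy. That mean has squared norm at most $1-\gamma$, and the relative spread is at most one.

Apply Lemma 2 $K$ times. The selected $a_t$ then have mean squared distance at most $\varepsilon$ from a common centre. None of these choices depends on $T$. Selecting at least $3K$ times, and comparing one from the first third with one from the last third, we find a vector $a$ and a lag $K\le\ell\le T$ with

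$$\alpha\le|a|^2\le1-\gamma,\qquad|\Phi^\ell(a)-a|\le4\sqrt\varepsilon.$$

**(iii) A near return makes $\Xi_\ell$ large.** Round the coordinates of $a$ toward zero to a grid depending on $T$, so that $|a|^2\ge0.9\alpha$ and $|\Phi^\ell(a)-a|\le5\sqrt\varepsilon$. Use $a$ as the seed of a new run, whose budget may depend on $T$. Let $\nu_a$ be the product law on spins with mean $a$.

A large fixed number of independent samples from $\nu_a$ is whp centred at $a$ to any prescribed accuracy, with relative spread $1+o(1)$. By $\ell$ applications of Lemma 2, their images under $\Phi^\ell$ have mean squared distance at most $2\varepsilon$ from $\Phi^\ell(a)$. Hence, with probability bounded below over $G$,

$$\nu_a\big\{x:|\Phi^\ell(x)-a|\le7\sqrt\varepsilon\big\}\ge1/3.$$

The function $u\mapsto\log(1+(1-\vartheta)u)$ is $1/\vartheta$-Lipschitz on $[-1,1]$, and $1+(1-\vartheta)u\ge(1-\vartheta)(1+u)$. Each such $x$ therefore contributes at least $\nu_a(x)(1-\vartheta)^Ne^{-7N\sqrt\varepsilon/\vartheta}$ to $\Xi_\ell$. With $\vartheta=\varepsilon^{1/4}$ we get $\Xi_\ell\ge\frac13e^{-9\varepsilon^{1/4}N}$ for some $K\le\ell\le T$. This contradicts (i) by Markov's inequality. ∎

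### Proof of Proposition 1

We prove a version for trees. Fix a finite rooted tree. Draw the state of the root from $\pi$, and the state of each other vertex $v$ from $P(s_{v^-},\cdot)$, where $v^-$ is its parent.

We claim that the fields $Js_v$ and the noises have the limiting empirical law $\mathcal N(0,Q)\otimes\mathcal N(0,I)$, where $Q_{vw}=\lim\langle s_v,s_w\rangle$ is given by

$$Q_{vw}=\begin{cases}0&\text{if }v,w\text{ have different depths},\\ f^{\circ k}(1)\le\kappa^k&\text{if both are }k\text{ steps below their last common ancestor}.\end{cases}\tag{S3}$$

Proposition 1 is the case of a path, extended one step into the past.

First run $n$ independent trajectories from $s_0\sim\pi$. At each step their noise terms $s^j_{t+1}-\Phi(s_t^j)$ have $\omega\le n^{-1/2}+o(1)$. By Lemma 2 and induction, for large $n$ the family at time $t$ is centred at $\Phi^t(s_0)$ to any prescribed accuracy. So, for a unit vector $u$ that is conditionally independent of the trajectory given $(J,s_0)$,

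$$\mathbb E\langle s_t,u\rangle^2\le\mathbb E|\Phi^t(s_0)|^2+o(1).\tag{S4}$$

Next attach an independent copy of the tree to each state of a stationary trajectory of length $M$. This is a run with budget $\log2$. By (S4), Lemma 3 and (S2), the $M$ copies of any one vertex form a family whose seminorm $\omega$ vanishes in probability as $N\to\infty$ and then $M\to\infty$. By (S2), the errors $F$ and $\zeta_l$ of Lemma 1 are then negligible on most copies.

All copies have the same law, and $M$ is arbitrary. Hence the empirical law for one tree is within $o(1)$ of $\mathcal N(0,Q^N)\otimes\mathcal N(0,I)$, where $Q^N$ is its random Gram matrix. In particular, for distinct nonroot vertices,

$$Q^N_{vw}=f(Q^N_{v^-w^-})+o(1).$$

On a path, stationarity now gives $\mathbb E|\langle s_0,s_k\rangle|\le\kappa\,\mathbb E|\langle s_0,s_k\rangle|+o(1)$ for $k\ge1$. So these overlaps vanish. For a general tree, extend the root backward by a stationary path. Iterate the recursion until the two vertices coincide or both lie on that path. This gives (S3). ∎

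## Supplementary Note 2: Equipartition of the reversed step

By Proposition 1, $-N^{-1}\log P(x,y)\to h$. To prove Proposition 2, it remains to show that $\log\pi(x)-\log\pi(y)=o(N)$ in probability.

**(i) Continuity.** Drive chains $s,s'$ with matrices $J,J'$ by the same noise. For fixed matrices,

$$\mathbb E|s_{k+1}-s'_{k+1}|^2\le2\beta\big(\|J'\|\,\mathbb E|s_k-s'_k|+\mathbb E|(J-J')s_k|\big).\tag{S5}$$

Let $S_K(J,x)$ be the entropy per spin of $P^K(x,\cdot)$. Two coupled random states have entropies per spin differing by at most $h_2(\mathbb Ed)$. So, when $\|J'\|$ is bounded, $S_K(J,x)-S_K(J',x)$ is small whenever $\mathbb E|(J-J')s_k|$ is small for all $k<K$.

For a standard Gaussian matrix $G'$ and a fixed $x$, this continuity and isoperimetry show that $S_K(G'/\sqrt N,x)$ concentrates at a number $S_{K,N}$. By sign symmetry of rows and columns, that number does not depend on $x$.

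**(ii) The same value holds for $x\sim\pi$.** From $s_0\sim\pi$ grow $n$ independent branches of length $L$, with endpoints $x^1,\dots,x^n$. Let $\Pi$ be the projection onto the span of all states of depth less than $L$. With $G''$ an independent copy of $G$, put

$$\tilde G=G(I-\Pi)+G''\Pi.$$

For a fixed root, $\tilde G$ is a standard Gaussian matrix independent of the branches. By isoperimetry and a union bound over roots, whp $\tilde G$ is within Frobenius distance $2\sqrt N$ of a matrix $\sqrt NJ'$ such that $\|J'\|\le3$ and $S_K(J',x^j)=S_{K,N}+o(1)$ for every $j$. Thus $J-J'=F+F'\Pi$, where $\|F\|_F$ and $\|F'\|$ are bounded by absolute constants.

Continue each branch for $K$ further steps, using $J$ and fresh noise, and call the states $s^j_k$, with $s_0^j=x^j$. By (S3), the states of depth less than $L$ have an invertible limiting Gram matrix, and $|\Pi s_k^j|\to0$. Also $\omega\big((s_k^j)_j\big)^2\le1/n+\kappa^L+o(1)$. By (S2), whp

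$$\operatorname{avg}_j|(J-J')s_k^j|^2\le C(1/n+\kappa^L)+o(1).$$

Each $x^j$ has law $\pi$ given $J$. Applying (i) and letting $n,L\to\infty$, we obtain $S_K(J,x)-S_{K,N}\to0$ in probability for $x\sim\pi$.

**(iii) Fluctuations given the initial state.** The function $\psi(y)=-N^{-1}\log P^K(s_0,y)$ satisfies $|\psi(y)-\psi(y')|\le4\beta|y-y'|$. By (S5), each $P^k\psi$ also has a modulus of continuity that does not depend on $N$. Such functions concentrate under product measures. Applying this at each step gives

$$\psi(s_K)=P\psi(s_{K-1})+o(1)=\dots=S_K(J,s_0)+o(1).$$

Along a stationary trajectory, therefore, $\log P^K(s_0,s_K)=-NS_{K,N}+o(N)$. This also holds in $L^1$, since $0\le\psi\le\log2+2\beta\|J\|$.

**(iv) Removing the initial state.** Put $i_K=\log[P^K(s_0,s_K)/\pi(s_K)]$. Its mean $I_K$ is a mutual information and lies in $[0,N\log2]$. The Markov property gives $\mathbb Ee^{i_{K+1}-i_K}=1$, so

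$$\mathbb E|i_{K+1}-i_K|\le I_K-I_{K+1}+2.$$

By (iii), the variable $X=\log\pi(s_K)-\log\pi(s_{K+1})$ equals $i_{K+1}-i_K$ plus a constant, up to $o(N)$ in $L^1$. It has mean zero, so $\mathbb E|X|\le2(I_K-I_{K+1})+o(N)$. Its law does not depend on $K$. Averaging over $1\le K\le K_0$ gives $\limsup\mathbb E|X|/N\le2\log2/K_0$, and $K_0$ is arbitrary. ∎

## Supplementary Note 3: Typical predecessors

From here on all constants are absolute, $\delta_0$ is sufficiently small, and $\beta$ is sufficiently large. Put $g(\delta)=\min(\beta\delta,\sqrt\delta)$.

### Expansion around a stationary state

**Lemma 4.** There is $c_1>0$, independent of $\delta_0$, such that for $x\sim\pi$ whp

$$|m(x')-m(x)|^2\ge c_1\,g\big(d(x,x')\big)\quad\text{whenever }d(x,x')\le\delta_0.$$

*Proof.* Consider nonzero vectors $v\in\{0,\pm2\}^N$ supported on a fraction $\delta\le\delta_0$ of the sites. The entries of $Jv$ are independent Gaussians of variance $4\delta$, with mean at most $3\delta$ in absolute value. By Hoeffding's inequality and a union bound, whp every such $v$ has

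$$(Jv)_i\ge\sqrt\delta\quad\text{on at least }N/5\text{ sites}.\tag{S6}$$

Divide these vectors into finitely many classes according to $w\le\max(1/\beta,\sqrt\delta)<2w$, where $w=2^k/\beta$ and $k\ge0$. Fix a class. Call site $i$ *sensitive* for $(x,v)$ if $(Jv)_i\ge\sqrt\delta$ and $-w/2\le(Jx)_i\le0$. At such a site,

$$m_i(x+v)-m_i(x)\ge0.4\min(\beta\sqrt\delta,1).$$

Call $x$ *bad* if some $v$ in the class has fewer than $c_2wN$ sensitive sites, with $c_2$ chosen below. It suffices to show that $x\sim\pi$ is whp not bad, since we may then take $c_1=0.08c_2$.

Put $n=\lceil2/(c_2w)\rceil$. Fix $M$, an initial state $s_0$, times $1\le t_1<\dots<t_n\le M$, and vectors $v_1,\dots,v_n$ in the class. Reveal $Gv_1,\dots,Gv_n$, and then run the chain. Just before $Gs_{t_j}$ is revealed, we have

$$Js_{t_j}=u_j+\lambda_jZ.$$

Here $u_j$ is known, $Z$ is a fresh standard Gaussian vector, and $\lambda_j\le1$ is the distance from $s_{t_j}$ to the span of the earlier states and $v_1,\dots,v_n$.

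Suppose that $|u_j|\le4$, that $\lambda_j\ge1/2$, and that $v_j$ satisfies (S6). Then at least $N/10$ of the sites in (S6) have $|u_{j,i}|\le13$. Each of them is sensitive, independently, with probability at least a constant times $w$. By Chernoff's bound, for a small absolute $c_2$, the conditional probability of fewer than $c_2wN$ sensitive sites is at most $e^{-c_2wN}$. The probability that the three conditions hold and this shortage occurs for every $j$ is therefore at most $e^{-c_2nwN}$.

Since $\delta\le4w^2$ and $w$ is small, the class contains at most $e^{c_2wN/2}$ vectors. The union bound over initial states, times and vectors is thus at most $2^NM^ne^{-N}$, which tends to zero.

For a stationary trajectory, the three conditions hold whp for all choices at once. We have already proved (S6), and $|u_j|\le4$ follows from the bound on $\|G\|$. For $\lambda_j$, note that any linear combination of $s_0,\dots,s_{t-1}$ is constant on sites with the same history. By Proposition 1, $s_t$ splits each such group of sites almost evenly. So the combination differs from $s_t$ by at least one on a fraction $1/2-o(1)$ of the sites. The $v_j$ are jointly supported on a fraction at most $4nw^2\le1/8$. Hence $\lambda_j^2\ge1/4$.

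Thus whp fewer than $n$ of the states $s_1,\dots,s_M$ are bad. By stationarity, $\mathbb P(x\text{ is bad})\le n/M+o(1)$, and $M$ is arbitrary. ∎

### Definition of the typical set

Set $c=c_1/128$, $r=e^{-c\beta}$, $\tau=r^{2/3}$ and $\eta=c/50$. For small $\delta_0$ and large $\beta$,

$$h_2(\delta)\le\delta\log(e/\delta)\le c_1g(\delta)/64\qquad(r\le\delta\le\delta_0).\tag{S7}$$

The following two properties of $J$ hold whp.

- **(J1)** Every submatrix of $J$ with at most $\tau N$ rows and at most $\tau N$ columns has norm at most $C\sqrt{\tau\log(1/\tau)}$.
- **(J2)** If $d(x,x')>\delta_0$, then $|(Jx-Jx')_i|\le1/\beta$ on at most $\eta N/2$ sites.

Property (J1) follows from the usual Gaussian norm bound and a union bound over submatrices. Property (J2) fails with probability at most $3^N2^N(\beta\sqrt{\delta_0})^{-\eta N/2}$, which tends to zero for large $\beta$.

If either property fails, let every $\mathcal T(y)$ be empty. Otherwise, let $\varepsilon_N\to0$ sufficiently slowly, and put $x\in\mathcal T(y)$ when the following four conditions hold. In them $m=m(x)$ and $m'=m(x')$.

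- **(T1)** The conclusion of Lemma 4 holds at $x$, and $|(Jx)_i|\le\eta$ on at least $0.7\eta N$ sites.
- **(T2)** Both $|m|^2$ and $\langle y,m\rangle$ are within $\varepsilon_N$ of $\kappa$, and $-N^{-1}\log R(y,x)$ is within $\varepsilon_N$ of $h$.
- **(T3)** Whenever $d(x,x')\le\delta_0$,
$$\langle y-m,m'-m\rangle\le\tfrac14|m'-m|^2+4h_2(r)\,\mathbf 1\{d(x,x')<r\}.$$
- **(T4)** Inequality (2) holds for all $r\le\delta\le\delta_0$.

We check that a stationary pair satisfies these conditions whp. Conditions (T1) and (T2) follow from Lemma 4 and Propositions 1 and 2.

For (T3), fix $x$ and $x'$ and apply Hoeffding's inequality to $y$. If $d(x,x')\ge r$, the failure probability is at most $e^{-N|m'-m|^2/32}$. Otherwise it is at most $e^{-2Nh_2(r)}$. By Lemma 4 and (S7), these bounds sum over $x'$ to $o(1)$.

For (T4), let $\mathcal S_\delta(x)$ be the sphere of radius $\delta$ about $x$. For any law $\pi$ of full support, the mean of $\pi(\mathcal S_\delta(x))/\pi(x)$ under $x\sim\pi$ is the cardinality of the sphere. So, whp and for all $\delta$,

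$$\pi(\mathcal S_\delta(x))\le N^2e^{Nh_2(\delta)}\pi(x).$$

The Hellinger bound for product measures gives $\sum_y\sqrt{P(x,y)P(x',y)}\le e^{-N|m'-m|^2/8}$. Hence

$$P(x',y)\le e^{-N|m'-m|^2/8}P(x,y),$$

except with probability $e^{-N|m'-m|^2/16}$. By Lemma 4 and (S7), this holds whp for all $x'$ with $r\le d(x,x')\le\delta_0$. Multiplying the two displayed bounds gives (2).

### The gap

**Lemma 5.** Let $x\in\mathcal T(y)$ and $x'\in\mathcal T(y')$, where $d(y,y')\le\tau$. Then either $d(x,x')<r$ or $d(x,x')>\delta_0$.

*Proof.* Suppose that $\delta=d(x,x')\in[r,\delta_0]$. Adding (T3) for the two pairs gives

$$\tfrac12|m'-m|^2\le\langle y'-y,m'-m\rangle\le2\sqrt\tau\,|\mathbf 1_S(m'-m)|,$$

where $S$ is the set of sites at which $y$ and $y'$ differ. It follows that $c_1g(\delta)\le16\tau$. For large $\beta$ this gives $\delta\le\tau\le\beta^{-2}$, so $g(\delta)=\beta\delta$. Now (J1) applies to the right side and yields

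$$c_1\beta\delta\le C\beta\tau\sqrt{\delta\log(1/\tau)}.$$

Thus $\delta\le C'\tau^2\log(1/\tau)<r$, a contradiction. ∎

*Proof of Theorem 1.* Take $y'=y$ in Lemma 5. Since $2r<\delta_0$, the relation $d<r$ is an equivalence relation on $\mathcal T(y)$. Its classes are the clusters of part 1. A cluster has between $1$ and $e^{Nh_2(r)}$ points. By (T2), each point has weight $e^{-N(h+o(1))}$, and $h_2(r)<\sqrt r$. This proves part 2. Part 3 is (T4). ∎

## Supplementary Note 4: Instability of retrodiction

We first note that distant states have distinguishable successors. Suppose that $x$ satisfies (T1) and $d(x,x')>\delta_0$. By (J2), at least $0.2\eta N$ sites have both $|(Jx)_i|\le\eta$ and $|(Jx-Jx')_i|>1/\beta$. Therefore

$$|m(x)-m(x')|^2\ge0.2\,\eta\,e^{-4\beta\eta-4}\ge r^{1/10}.\tag{S8}$$

### Proof of Theorem 2

Fix $J$. Whenever $a$ lies within $\rho$ of $\mathcal T(y)$, let $\hat x(y,a)$ be a fixed choice of a point of $\mathcal T(y)$ within $\rho$ of $a$.

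**(i) The true cluster is rarely found.** Given $y$ and $a$, the state $x$ has law $R(y,\cdot)$. By Theorem 1, it lies in the cluster of $\hat x(y,a)$ with probability at most $e^{-Nh/2}\le e^{-rn}$. The same holds for $(y',a')$.

Call a success *distant* if $d(x,\hat x)>\delta_0$. Fix $x$, and let $p$ be the conditional probability that both outputs are distant successes and $|a-a'|\le\rho$. It remains to prove that $p\le e^{-rn}$.

**(ii) Chaining.** The pair $(y,y')$ is exchangeable given $x$. We may therefore symmetrize the couplings without changing $p$. The joint law of $(y,a)$ and $(y',a')$ then defines a stationary reversible Markov chain $(y_j,a_j)$.

Call a step *good* if it has the property defining $p$. Let $\mathcal K$ be the transition operator restricted to good steps. It is self-adjoint, so for even $k$ the spectral theorem and Jensen's inequality give

$$\mathbb P(k\text{ consecutive steps are good})=(1,\mathcal K^k1)\ge(1,\mathcal K1)^k=p^k.\tag{S9}$$

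Let $k$ be the largest even integer with $kn/N\le\tau/2$. During $k$ steps each site is redrawn at least once, independently, with a probability $\tau'\in[\tau/4,\tau/2]$. Except with probability $e^{-\tau N/6}$, at most $\tau N$ sites are redrawn in total.

Suppose that this is so and that all $k$ steps are good. Put $\hat x_j=\hat x(y_j,a_j)$. Then $|\hat x_{j+1}-\hat x_j|\le3\rho$, and $3\rho+2\sqrt r\le2\sqrt{\delta_0}$. By Lemma 5 and induction, $d(\hat x_0,\hat x_j)<r$ for all $j\le k$.

**(iii) A false cluster does not remain typical.** Condition on a distant success $(y_0,a_0)$. Fix a candidate $x''$ for $\hat x_k$. It must satisfy

$$d(\hat x_0,x'')<r,\qquad d(x,x'')>\delta_0,\qquad\big||m(x'')|^2-\kappa\big|\le\varepsilon_N.$$

Write $m$, $\hat m$ and $m''$ for the mean vectors of $x$, $\hat x_0$ and $x''$. By (T2) and (T3),

$$\langle y_0,m-m''\rangle=\tfrac12|m''-\hat m|^2-\langle y_0-\hat m,m''-\hat m\rangle+o(1)\ge-4h_2(r)-o(1).$$

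By (S8), $\langle m,m-m''\rangle\ge r^{1/10}/2-o(1)$. The conditional mean of $y_k$ is $(1-\tau')y_0+\tau'm$. So, for large $\beta$ and $N$,

$$\mathbb E\big[\langle y_k,m-m''\rangle\,\big|\,y_0,a_0\big]\ge\tau r^{1/10}/16.$$

If both $x$ and $x''$ belong to $\mathcal T(y_k)$, however, (T2) gives $\langle y_k,m-m''\rangle\le2\varepsilon_N$. The coordinates of $y_k$ are conditionally independent, with variances at most $4\tau$. By Bernstein's inequality, this deviation has probability at most

$$\exp(-c'N\tau r^{1/5})=\exp(-c'Nr^{13/15}).$$

There are at most $e^{Nh_2(r)}$ candidates. With (S9), we obtain

$$p^k\le e^{-\tau N/6}+\exp\big(Nh_2(r)-c'Nr^{13/15}\big)\le e^{-rN}.$$

Since $k\le N/n$, this gives $p\le e^{-rn}$. ∎

### Proof of the Corollary

For part 1, take $A=R$ with optimal couplings. Both outputs succeed whp, and $|a-a'|>\rho$ means $d(a,a')>\delta_0/16$. Apply (3).

For parts 2 and 3, couple the outputs by using the same internal randomness. Condition on that randomness, on $J$ and $x$, on the selected sites, and on the spins that are kept. Then $y$ and $y'$ are independent and identically distributed. By Jensen's inequality and (3),

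$$\mathbb P(\text{success})^2\le3e^{-rn}+\mathbb E|a-a'|^2/\rho^2.$$

For polynomials of degree $D$, the orthogonal expansion under the product measure $P(x,\cdot)$ gives $\mathbb E|a-a'|^2\le2(nD/N)\,\mathbb E|a|^2$. For networks, the estimate (S5), applied layer by layer, gives $\mathbb E|a-a'|^2\to0$ at fixed $n$. In both cases, let $N\to\infty$ and then $n\to\infty$. ∎

## Supplementary Note 5: The high-temperature phase

We use the following result of Anari, Jain, Koehler, Pham and Vuong [20]. There are absolute constants $\epsilon_0,C>0$ with this property. Let $\mu\propto e^H$ be a law on a hypercube of any dimension. Suppose that the Hessian of the multilinear extension of $H$ has operator norm at most $\epsilon_0$ at every vertex. Then

$$\operatorname{Var}_\mu\psi\le C\sum_i\mathbb E_\mu\operatorname{Var}_\mu\big(\psi\mid\text{all coordinates but }i\big).\tag{S10}$$

For $y\in[-1,1]^N$, put $s_0=y$ and consider the law of $(s_{-T},\dots,s_{-1})$ given by

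$$H=\sum_{t=-T}^{-1}\big[\beta\,s_{t+1}^{\mathsf T}Js_t+U(s_t)\big],\qquad U(s)=-\sum_k\log\cosh\beta(Js)_k.$$

When $y$ is a spin configuration, this is the chain started uniformly at time $-T$ and conditioned to end at $y$. As $T\to\infty$ at fixed $N$, the law of $s_{-1}$ tends to $R(y,\cdot)$.

The bilinear terms contribute at most $2\beta\|J\|$ to the norm of the Hessian. The terms $U(s_t)$ contribute diagonal blocks. For $i\ne j$, the entry of such a block is the average over $(u,v)\in[-1,1]^2$ of

$$-\beta^2\sum_kJ_{ki}J_{kj}\,\mathrm{sech}^2\beta\big((Js)_k+J_{ki}(u-s_i)+J_{kj}(v-s_j)\big).$$

Expand $\mathrm{sech}^2$ about $\beta(Js)_k$.

- The zeroth-order matrix has norm at most $\beta^2\|J\|^2$.
- The first-order matrix is $\beta^3\operatorname{diag}(s)(J\circ J)^{\mathsf T}DJ$ plus its transpose, where $\circ$ is the entrywise product and $D$ is a bounded diagonal matrix. Its norm is at most $C\beta^3\|J\|^3$.
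- The entries of the remainder are at most $C\beta^4\max_i\sum_kJ_{ki}^4$. Whp this is $O(\beta^4/N)$, so the remainder has norm $O(\beta^4)$.

Setting the diagonal entries to zero at most doubles these norms. Hence (S10) holds for small $\beta$, uniformly in $T$ and $y$.

Let $\psi$ be a function of $s_{-1}$ that is 1-Lipschitz for $d$. It depends on $N$ coordinates, and each changes it by at most $1/N$. So (S10) gives $\operatorname{Var}\psi\le C/N$.

Now move $y$ to $y'$ along a straight line. The derivative of $\mathbb E\psi$ is the covariance of $\psi$ with $\beta(y'-y)^{\mathsf T}Js_{-1}$. By (S10), this linear function has variance at most $CNd(y,y')$. The derivative is therefore at most $C\sqrt{d(y,y')}$ in absolute value. Letting $T\to\infty$ and using Kantorovich duality proves Theorem 3. ∎
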